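# Maxima of noncolliding Bessel bridges as last passage times and norms of Gaussian matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The squared maximum of the three-dimensional Bessel bridge is distributed as a sum of independent exponential variables with rates $2n^2$, $n\in\mathbb Z\setminus\{0\}$. We extend this classical identity to $N$ noncolliding bridges. For every $N$, the squared maximum of the outermost path is distributed as a point-to-line last passage time in a staircase array of such variables. The maximum itself is distributed as the operator-norm distance from an explicit complex Gaussian matrix, with $N$ rows and infinitely many columns, to the strictly upper block-triangular matrices. The same holds for a reflecting wall. This answers a question of Nguyen and Remenik, who asked for a random-matrix interpretation of these two laws. With modified rates, the formula for the distribution function extends to arbitrary end points, the lowest one being at the wall in the reflecting case. Two companion identities are proved. The maximum of $N$ noncolliding Brownian meanders is distributed as twice the larger of two independent bridge maxima, and its limit distribution function is the square of the GOE Tracy–Widom function. The first passage time of $N$ noncolliding Bessel processes started at the origin is distributed as the smallest eigenvalue of a Wishart matrix.

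## I. INTRODUCTION

The maximum of a conditional Brownian motion (BM) usually has a distribution function given by an infinite series with terms of both signs. In a few cases the random variable can also be rebuilt from independent pieces, and this tells much more than the series does. Let $H_1^{\rm C}$ be the maximum of the three-dimensional Bessel bridge with duration 1, and $H_1^{\rm D}$ that of the reflected Brownian bridge. If $e_n$ are independent exponential variables with mean 1, then

$$
(H_1^{\rm C})^2\overset{d}{=}\sum_{n\ne0}\frac{e_n}{2n^2},\qquad
(H_1^{\rm D})^2\overset{d}{=}\sum_{n\ge1}\frac{e_n}{2n^2}. \tag{1}
$$

These identities go back to Chung [1] and Watson [2]. Their relation to Jacobi's theta function and Riemann's zeta function is surveyed in [3].

Now take $N$ such bridges conditioned never to collide, and write $H_N^{\rm C}$ and $H_N^{\rm D}$ for the maxima of the outermost paths. Kobayashi, Izumi and Katori [4], Schehr *et al.* [5] and Feierl [6] expressed the law of $H_N^{\rm C}$ by multiple series and by determinants of theta functions. It was noticed in [4] that one of these determinants is a Wronskian, and that the summation variables behave as duals of the particle positions. That paper asked for a clarification of this duality, for meanders as well as for bridges. The series were later identified with partition functions of Yang–Mills theory on the sphere [7], and Liechty [8] proved that both maxima have GOE Tracy–Widom fluctuations.

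More is known when there is no wall. Nguyen and Remenik [9] showed that the squared maximum is then, up to a constant factor, the largest eigenvalue of a real Wishart matrix. FitzGerald and Warren [10] represented it by point-to-line last passage percolation and allowed general drifts. After Theorem 1.5 of [11], Nguyen and Remenik asked whether $H_N^{\rm C}$ and $H_N^{\rm D}$ also have a random-matrix interpretation. O'Connell [12] recently proposed a different extension of (1), by absorption times of discrete Whittaker processes, which we neither use nor address.

Our main result is the following. Take $N$ rows and $N$ blocks of columns, the columns of each block being labelled by $n\in\mathbb Z\setminus\{0\}$. In row $j$ keep only the blocks $1,\dots,j$, and give each site an independent exponential weight with rate $2n^2$. Let $G_N$ be the largest weight that an up/right path can collect in this staircase. Let $B(t)$ be an $N\times2N$ matrix whose entries have independent standard Brownian bridges as real and imaginary parts. Let $B_k(t)$ be its corner with rows $k,\dots,N$ and columns $1,\dots,2k$. Then, for every $N$,

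$$
(H_N^{\rm C})^2\overset{d}{=}G_N\overset{d}{=}\frac{\pi^2}{4}\max_{1\le k\le N}\lambda_{\max}\left(\int_0^1B_k(t)B_k(t)^\dagger dt\right). \tag{2}
$$

For $H_N^{\rm D}$ one removes half of the first block. When $N=1$ these statements reduce to (1). In view of [7], they also say that the suitably normalized ${\rm Sp}(2N)$ Yang–Mills partition function on the sphere is exactly the distribution function of a last passage time.

We also treat the other two standard conditionings. The maximum $M_N$ of $N$ noncolliding Brownian meanders satisfies

$$
M_N\overset{d}{=}2\max\big\{H^{\rm C}_{\lfloor N/2\rfloor},\,H^{\rm D}_{\lceil N/2\rceil}\big\}, \tag{3}
$$

with independent variables on the right and $H_0^{\rm C}=0$. The case $N=1$ is due to Kennedy [13], and a Pfaffian formula for general $N$ was given in [14]. For $N$ noncolliding Bessel processes of index $\nu>-1$ started at the origin, the first time $T_N$ at which level 1 is reached satisfies

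$$
T_N\overset{d}{=}\lambda_{\min}\left(\sum_{n\ge1}\frac{2}{j_{\nu,n}^2}\,\mathbf v_n\mathbf v_n^\dagger\right). \tag{4}
$$

Here $j_{\nu,n}$ are the positive zeros of the Bessel function $J_\nu$, and $\mathbf v_n$ are independent standard complex Gaussian vectors in $\mathbb C^N$.

The paper is organized as follows. Section II defines the models. In Sec. III.A the distribution function is written as a Wronskian of theta functions (Lemma 1) and then as a Wronskian of convolutions of exponentials (Lemma 2). This transformation is the key step. In Sec. III.B it is combined with a formula for finite staircases (Proposition 3) to give the result for general end points (Theorem 4) and Eq. (2) (Theorem 5). Equations (3) and (4) are proved in Sec. IV. Section V gives consequences for the dependence on $N$, including a tail bound valid for every $N$. Concluding remarks are in Sec. VI, and two proofs are placed in the Appendices.

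## II. MODELS AND PROBLEMS

### A. Noncolliding bridges with a wall

We treat two cases together: the absorbing wall (case C, $\epsilon=1$) and the reflecting wall (case D, $\epsilon=0$). We write $H_N$ for either maximum and $\langle\cdot\rangle$ for expectation. We put $\Delta(\mathbf x)=\prod_{j<k}(x_k-x_j)$ and $\mathbf x^2=(x_1^2,\dots,x_N^2)$.

Let $p(x)=e^{-x^2/2}/\sqrt{2\pi}$. The transition densities over unit time, without and with an additional absorbing wall at $h$, are

$$
p_\epsilon(y|x)=p(y-x)+(-1)^\epsilon p(y+x),\qquad
p^h_\epsilon(y|x)=\sum_{n\in\mathbb Z}(-1)^{(1-\epsilon)n}p_\epsilon(y+2nh|x). \tag{5}
$$

Let $\mathbf P_{\mathbf y}$ be the law of the noncolliding bridges from the origin to the points $0\le y_1\le\dots\le y_N$. By the Karlin–McGregor formula [15], as in [4], for $h>y_N$,

$$
\mathbf P_{\mathbf y}(H_N<h)=\lim_{\mathbf x\to\mathbf 0,\ \mathbf y'\to\mathbf y}
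\frac{\det[p^h_\epsilon(y'_k|x_j)]}{\det[p_\epsilon(y'_k|x_j)]}. \tag{6}
$$

Both determinants are entire functions divisible by $\Delta(\mathbf x^2)\Delta(\mathbf y'^2)\prod_j(x_jy'_j)^\epsilon$. For the denominator, the quotient at $\mathbf x=\mathbf 0$ is a nonzero constant times $e^{-|\mathbf y'|^2/2}$. Hence the limit exists and is continuous in $\mathbf y$.

Unless $\mathbf y$ is indicated, we take $\mathbf y=\mathbf 0$. In that case [4,5,7,8]

$$
\mathbf P(H_N<h)=c_{N,\epsilon}\,h^{-N(2N-1+2\epsilon)}\sum_{n_1<\dots<n_N}\Delta(\mathbf n^2)^2\prod_jn_j^{2\epsilon}\;e^{-\pi^2|\mathbf n|^2/(2h^2)}, \tag{7}
$$

where $n_j\in\{1,2,\dots\}$ in case C and $n_j\in\{\frac12,\frac32,\dots\}$ in case D. The paths are the nonnegative eigenvalues of a $2N\times2N$ matrix-valued Brownian bridge of symmetry class C or D [4,16]. Thus $H_N$ is the maximum of the operator norm of this bridge.

### B. Staircase arrays of independent variables

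Call $\boldsymbol\mu$ *admissible* if $0\le\mu_1\le\dots\le\mu_N<1$ and, in case D, $\mu_1=0$. Put $I_i=\mathbb Z\setminus\{0\}$ for $1\le i\le N$, except that $I_1=\{1,2,\dots\}$ in case D.

A *column* is a pair $c=(i,n)$ with $n\in I_i$, and $i$ is its *block*. Columns are ordered first by block, and within a block by any fixed enumeration. Set

$$
a_{(i,n)}=\tfrac12(\mu_i+2n)^2,\qquad b_j=\tfrac12\mu_j^2. \tag{8}
$$

Then $a_c>\frac12>b_j$ for all $c$ and $j$.

The *staircase* consists of the sites $(j,c)$ with $1\le j\le N$ and $c$ in a block $i\le j$. At each site put an independent centered circular complex Gaussian variable $X_{jc}$ with $\langle|X_{jc}|^2\rangle=1/(a_c-b_j)$. The weight $w_{jc}=|X_{jc}|^2$ is exponential with rate $a_c-b_j$. The sum of all weights has finite mean.

A *chain* is a finite set of sites that can be listed so that $j$ weakly decreases and $c$ weakly increases. Let $X^{[k]}$ be the rectangular corner of $X$ with rows $k,\dots,N$ and blocks $1,\dots,k$. Define

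$$
G(\boldsymbol\mu)=\sup_{\text{chains }\gamma}\ \sum_{(j,c)\in\gamma}w_{jc},\qquad
\Lambda(\boldsymbol\mu)=\max_{1\le k\le N}\|X^{[k]}\|^2, \tag{9}
$$

where $\|\cdot\|$ is the operator norm.

Arveson's distance formula [17] states that the maximum of the norms of these corners is the smallest norm obtainable by filling in the blocks $i>j$. Therefore $\sqrt{\Lambda(\boldsymbol\mu)}$ is the distance from $X$ to the strictly upper block-triangular matrices.

### C. Problems

Our first problem is to identify (6) with the distribution functions of the two variables in (9). The second is to find corresponding identities when the end points are free, or when the noncolliding condition is imposed for all time.

## III. EXACT RESULTS FOR BRIDGES

### A. Wronskians and theta functions

Write ${\rm Wr}[f_1,\dots,f_N]=\det[f_k^{(j-1)}]_{j,k=1}^N$. Call an admissible $\boldsymbol\mu$ *generic* if its entries are distinct and, in case C, positive. For $u>0$ define

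$$
\varphi_\mu(u)=\mu^{-\epsilon}\sum_{n\in\mathbb Z}(-1)^{(1-\epsilon)n}(\mu+2n)^\epsilon e^{-u(\mu+2n)^2/2}, \tag{10}
$$

with the convention $0^0=1$.

**Lemma 1.** *For generic $\boldsymbol\mu$ and $u=h^2$,*

$$
\mathbf P_{h\boldsymbol\mu}(H_N<h)=\frac{e^{u\sum_jb_j}}{\prod_{i<k}(b_i-b_k)}\,{\rm Wr}[\varphi_{\mu_1},\dots,\varphi_{\mu_N}](u). \tag{11}
$$

*Proof.* Expanding the hyperbolic sine or cosine contained in (5) gives

$$
p_\epsilon(h\mu|x)=2p(x)\sum_{m\ge0}\frac{(hx)^{2m+\epsilon}}{(2m+\epsilon)!}\Big[(-2\partial_u)^m\,\mu^\epsilon e^{-u\mu^2/2}\Big]_{u=h^2}.
$$

Replace $\mu$ by $\mu+2n$ and sum over $n$, which is allowed by absolute convergence. We obtain the same expansion for $p^h_\epsilon(h\mu|x)$, with $e^{-u\mu^2/2}$ replaced by $\varphi_\mu(u)$.

For convergent series $f_k(x)=\sum_mc_{mk}x^{2m}$ one has $\det[f_k(x_j)]/\Delta(\mathbf x^2)\to\det[c_{j-1,k}]$ as $\mathbf x\to\mathbf 0$. After common factors are cancelled, (6) becomes the Wronskian of the $\varphi_{\mu_k}$ divided by that of the $e^{-b_ku}$. The latter equals $e^{-u\sum_jb_j}\prod_{i<k}(b_i-b_k)$. ∎

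For admissible $\boldsymbol\mu$, let $g_k(u)$ be the inverse Laplace transform, along ${\rm Re}\,\lambda=1$, of

$$
\widehat g_k(\lambda)=\prod_{i=1}^k\frac1{\lambda+b_i}\ \prod_{c\text{ in row }k}\frac{a_c-b_k}{a_c+\lambda}. \tag{12}
$$

On this line every factor has modulus at most 1 and is $O(1/|\lambda|)$. So $\widehat g_k$ decays faster than any power. By dominated convergence, $g_k$ is smooth and all its derivatives depend continuously on $\boldsymbol\mu$.

**Lemma 2.** *For admissible $\boldsymbol\mu$ and $u=h^2$,*

$$
\mathbf P_{h\boldsymbol\mu}(H_N<h)=e^{u\sum_jb_j}\,{\rm Wr}[g_1,\dots,g_N](u). \tag{13}
$$

*Proof.* Both sides are continuous in $\boldsymbol\mu$, so we may assume that $\boldsymbol\mu$ is generic. Put $z=\sqrt{2\lambda}$ and

$$
Q_\mu(\lambda)=\cosh\pi z-\cos\pi\mu .
$$

In case C, Poisson summation (the functional equation of the theta function) gives

$$
\mu\,\varphi_\mu(u)=2\pi\sum_{m\ge1}\sin(\pi m\mu)\,\frac{\pi m}{\sqrt{2\pi u^3}}\,e^{-\pi^2m^2/(2u)}.
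$$

For $\lambda>0$ the Laplace transform of this series is $2\pi\sum_{m\ge1}\sin(\pi m\mu)e^{-\pi mz}$. In case D, termwise integration of (10) gives $\sum_n2(-1)^n/\{z^2+(\mu+2n)^2\}$. This is summed by applying $\sum_n(-1)^n/(x+2n)=\pi/\{2\sin(\pi x/2)\}$ at $x=\mu\pm iz$. The results are

$$
\widehat\varphi_\mu(\lambda)=\frac{\pi\sin\pi\mu}{\mu\,Q_\mu(\lambda)}\quad(\text{C}),\qquad
\widehat\varphi_\mu(\lambda)=\frac{2\pi\cos(\pi\mu/2)\sinh(\pi z/2)}{z\,Q_\mu(\lambda)}\quad(\text{D}). \tag{14}
$$

Thus $\widehat\varphi_\mu$ is a nonzero constant times $S/Q_\mu$, where $S=1$ in case C and $S=\sinh(\pi z/2)/z$ in case D. Since $Q_\mu'(\lambda)=\pi\sinh(\pi z)/z$, the residue of $\widehat\varphi_\mu$ at $\lambda=-\mu^2/2$ is 1 in both cases.

The functions $Q_\mu$ and $\sinh(\pi z/2)/z$ are entire of order $1/2$ in $\lambda$. Their product expansions are

$$
Q_\mu(\lambda)\propto\Big(\lambda+\frac{\mu^2}2\Big)\prod_{n\ne0}\Big(1+\frac{2\lambda}{(\mu+2n)^2}\Big),\qquad
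\frac{\sinh(\pi z/2)}{z}\propto\prod_{n\ge1}\Big(1+\frac{\lambda}{2n^2}\Big).
$$

Comparison with (12) shows that $\widehat g_k\propto S/(Q_{\mu_1}\cdots Q_{\mu_k})$. In case D we have used $\mu_1=0$, so that $S$ cancels half of the infinite product in $Q_{\mu_1}$.

The functions $Q_{\mu_i}$ differ from each other by nonzero *constants*. Partial fractions in the variable $\cosh\pi z$ therefore give

$$
\frac{S}{Q_{\mu_1}\cdots Q_{\mu_k}}=\sum_{i=1}^k\ \prod_{l\le k,\,l\ne i}\frac1{\cos\pi\mu_i-\cos\pi\mu_l}\ \frac{S}{Q_{\mu_i}}. \tag{15}
$$

Hence $g_k=\sum_{i\le k}\gamma_{ki}\varphi_{\mu_i}$ with constants $\gamma_{ki}$. Among the $\widehat\varphi_{\mu_i}$, only $\widehat\varphi_{\mu_k}$ has a pole at $\lambda=-b_k$. Taking the residue of (12) there gives $\gamma_{kk}=1/\prod_{i<k}(b_i-b_k)$. This triangular change of columns turns (11) into (13). ∎

### B. Last passage times and Gaussian matrices

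We now consider finite staircases, in which row $j$ has the columns $1,\dots,m_j$. The corner $X^{[k]}$ has rows $k,\dots,N$ and columns $1,\dots,m_k$. The variables $G,\Lambda$ and the functions $g_k$ are again defined by (9) and (12).

**Proposition 3.** *Let $N\le m_1\le\dots\le m_N<\infty$, and let $a_c>b_j\ge0$ for all $c$ and $j$. Then, for $u>0$,*

$$
\mathbf P(G\le u)=\mathbf P(\Lambda\le u)=e^{u\sum_jb_j}\,{\rm Wr}[g_1,\dots,g_N](u). \tag{16}
$$

The proof is given in Appendix A and uses standard tools. The determinant is of the type introduced by Schütz [18]. For rectangles, the equality of last passage times and largest Wishart eigenvalues is known [19,20].

**Theorem 4.** *In cases C and D, for every $N\ge1$, every admissible $\boldsymbol\mu$ and every $h>0$,*

$$
\mathbf P_{h\boldsymbol\mu}(H_N<h)=\mathbf P\big(G(\boldsymbol\mu)\le h^2\big)=\mathbf P\big(\Lambda(\boldsymbol\mu)\le h^2\big). \tag{17}
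$$

*Proof.* Keep only the columns with $|n|\le L$, where $L\ge N$, and apply Proposition 3. As $L\to\infty$, the truncated variables increase to $G(\boldsymbol\mu)$ and $\Lambda(\boldsymbol\mu)$. So the probabilities in (16) converge to those in (17).

On ${\rm Re}\,\lambda=1$ the truncated products (12) converge pointwise. They are dominated by the product with $L=N$, which is $O(|\lambda|^{-N-1})$. Hence the truncated $g_k$ converge together with their first $N-1$ derivatives. The right side of (16) therefore tends to that of (13). ∎

**Theorem 5.** *Let $B(t)$ be as in Sec. I, and let $B_k(t)$ be its corner with rows $k,\dots,N$ and columns $1,\dots,2k-1+\epsilon$. In cases C and D, for every $N\ge1$,*

$$
H_N^2\overset{d}{=}G(\mathbf 0)\overset{d}{=}\Lambda(\mathbf 0)\overset{d}{=}\frac{\pi^2}4\max_{1\le k\le N}\lambda_{\max}\left(\int_0^1B_k(t)B_k(t)^\dagger dt\right). \tag{18}
$$

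*Proof.* The first two equalities are Theorem 4 with $\boldsymbol\mu=\mathbf 0$, where the rates are $2n^2$.

For the third, expand each entry of $(\pi/2)B(t)$ in the orthonormal basis $\sqrt2\sin\pi nt$, $n\ge1$. The coefficients are independent circular Gaussian variables with mean square $(\pi^2/4)\cdot2/(\pi n)^2=1/(2n^2)$. Thus one column of $B$ supplies half a block of $X$. Parseval's identity finishes the proof. ∎

For general $\boldsymbol\mu$, Theorem 4 can also be stated as an equality in distribution.

**Corollary 6.** *Let $C(t)$ be the $2N\times2N$ matrix-valued BM of class C, normalized as in [4]. Let $A$ be a fixed matrix of class C with eigenvalues $\pm\mu_j$, where $0\le\mu_1\le\dots\le\mu_N<1$. Then*

$$
\sup_{t\ge0}\big\{\|C(t)+tA\|-t\big\}\overset{d}{=}G(\boldsymbol\mu).
$$

*Proof.* The process $h^{-1}(1-s)C(h^2s/(1-s))+shA$, $0\le s<1$, is a matrix-valued Brownian bridge from $0$ to $hA$. By conjugation invariance, conditioning the matrix BM on its final value or only on its final spectrum gives the same eigenvalue process. So the positive eigenvalues have the law $\mathbf P_{h\boldsymbol\mu}$.

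Put $t=h^2s/(1-s)$. The norm of the bridge stays below $h$ exactly when $\|C(t)+tA\|-t<h^2$ for all $t$. The supremum is attained, since $\|A\|<1$. Now apply (17). ∎

**Remark 1.** Put $\mu_j=1-\delta\alpha_j$ with fixed $\alpha_j>0$, and let $\delta\to0$. The columns with $n=-1$ have rates $\delta(\alpha_i+\alpha_j)+O(\delta^2)$, while the total mean weight of the other columns stays bounded. Hence $\delta G(\boldsymbol\mu)$ converges in distribution to the passage time of FitzGerald and Warren [10]. Their array is thus a degenerate limit of ours, and the remaining columns account for the wall. For one path with drift, related sums of exponential variables arise from affine Pitman transforms [21].

**Remark 2.** Let $F_k$ be the distribution function of a sum of $k$ independent copies of $(H_1^{\rm C})^2$. At $\boldsymbol\mu=\mathbf 0$, Eq. (13) reads

$$
\mathbf P\big((H_N^{\rm C})^2\le u\big)=\det_{1\le j,k\le N}\big[\partial_u^{\,j-k}F_k(u)\big],
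$$

where negative powers denote integration from 0. For $N=2$ this is $F_1F_2-F_1'\int_0^uF_2$, which gives

$$
\langle(H_2^{\rm C})^2\rangle=\frac{\pi^2}3+\sum_{n\ge1}\Big(\frac{\pi n}{\sinh\pi n}\Big)^4\frac{8\pi n\coth\pi n-6}{n^2}\approx3.39516 .
$$

As a check, the mean and variance listed in Table I of [4] give $1.822625^2+0.073194\approx3.39516$.

## IV. EXACT RESULTS FOR MEANDERS AND BESSEL PROCESSES

### A. Noncolliding meanders

Consider $N$ BMs started at the origin and conditioned to stay positive and not to collide during $(0,1]$, with free end points [14,16]. The distribution function of their maximum $M_N$ is obtained as follows. Take $\epsilon=1$ in (6), integrate the numerator over $0<y'_1<\dots<y'_N<h$ and the denominator over $0<y'_1<\dots<y'_N$, and let $\mathbf x\to\mathbf 0$.

Let $U_N$ be the largest absolute value attained by $N$ noncolliding Brownian bridges from 0 to 0 with duration 1 and no wall.

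**Theorem 7.** *For every $N\ge1$, Eq. (3) holds, and $M_N\overset{d}{=}2U_N$.*

*Proof.* Use the sine series of $p_1^h$ and the Cauchy–Binet formula. As $\mathbf x\to\mathbf 0$,

$$
\frac{\det[\sin(\pi n_jx_k/h)]}{\Delta(\mathbf x^2)\prod_jx_j}\to{\rm const}\times h^{-N^2}\Delta(\mathbf n^2)\prod_jn_j .
$$

The left side grows at most exponentially in $|\mathbf n|$, uniformly for small $\mathbf x$, so the limit may be taken termwise. The integrated denominator is asymptotic to a positive constant times $\Delta(\mathbf x^2)\prod_jx_j$. Therefore

$$
\mathbf P(M_N<h)={\rm const}\times h^{-N^2}\sum_{1\le n_1<\dots<n_N}\Delta(\mathbf n^2)\prod_jn_j\;J(\mathbf n)\,e^{-\pi^2|\mathbf n|^2/(2h^2)}, \tag{19}
$$

where $J(\mathbf n)=\int_{0<y_1<\dots<y_N<\pi}\det[\sin n_jy_k]\,d\mathbf y$. The summand is symmetric in $\mathbf n$.

By de Bruijn's formula [22], $J(\mathbf n)$ is the Pfaffian with entries

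$$
\int_0^\pi\!\!\int_0^\pi{\rm sgn}(y'-y)\sin ly\,\sin my'\,dy\,dy',\qquad l,m\in\{n_1,\dots,n_N\}.
$$

For odd $N$ the matrix is bordered by $\int_0^\pi\sin ly\,dy$, which is $2/l$ for odd $l$ and 0 for even $l$. The double integral vanishes when $l$ and $m$ have equal parity. It equals $4m/\{l(l^2-m^2)\}$ for $l$ odd and $m$ even.

So $J(\mathbf n)=0$ unless $\mathbf n$ consists of $N_0=\lceil N/2\rceil$ odd numbers $l_j$ and $N_1=\lfloor N/2\rfloor$ even numbers $m_k$. List the odd ones first. The Pfaffian then reduces to a Cauchy determinant, with an extra column of ones if $N$ is odd:

$$
J(\mathbf l,\mathbf m)={\rm const}\times\frac{\prod_km_k}{\prod_jl_j}\ \frac{\Delta(\mathbf l^2)\Delta(\mathbf m^2)}{\prod_{j,k}(m_k^2-l_j^2)}.
$$

The constant depends only on $N$. The mixed factors cancel those in $\Delta(\mathbf n^2)$, and the coefficient in (19) becomes proportional to $\Delta(\mathbf l^2)^2\,\Delta(\mathbf m^2)^2\prod_km_k^2$.

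Since $N^2=N_0(2N_0-1)+N_1(2N_1+1)$, comparison with (7) gives

$$
\mathbf P(M_N<h)={\rm const}\times\mathbf P(H_{N_0}^{\rm D}<h/2)\,\mathbf P(H_{N_1}^{\rm C}<h/2).
$$

Letting $h\to\infty$ shows that the constant is 1. This proves (3).

The transition densities on $\mathbb R$ and on $(-h,h)$ are $(p_0+p_1)/2$ and $(p_0^h+p_1^h)/2$. Hence $\mathbf P(U_N<h)$ is the ratio of the determinants formed from their derivatives $\partial_x^{j}\partial_y^{k}$ at $x=y=0$, with $0\le j,k<N$. By parity, both matrices split into a block of even orders, of size $N_0$, and a block of odd orders, of size $N_1$. The ratios for these blocks are $\mathbf P(H^{\rm D}_{N_0}<h)$ and $\mathbf P(H^{\rm C}_{N_1}<h)$. ∎

### B. Noncolliding Bessel processes

Let $\nu>-1$, with reflection at the origin if $\nu<0$. The system of $N$ noncolliding Bessel processes of index $\nu$ is the Doob transform, by $\Delta(\mathbf x^2)$, of independent copies killed at the first collision [23]. Let $T_N$ be the first time the outermost path reaches 1. The start at the origin is understood as the limit $\mathbf x\to\mathbf 0$.

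**Theorem 8.** *For every $\nu>-1$ and $N\ge1$, Eq. (4) holds.*

*Proof.* Put $a_n=j_{\nu,n}^2/2$ and

$$
\phi(\lambda)=\prod_{n\ge1}(1+\lambda/a_n)=\sum_{m\ge0}\phi_m\lambda^m,\qquad\phi_m>0 .
$$

For one path started at $x<1$, the passage time $T$ satisfies $\langle e^{-\lambda T}\rangle_x=\phi(\lambda x^2)/\phi(\lambda)$ [24]. In particular $T\overset{d}{=}\sum_ne_n/a_n$ when $x=0$. Define

$$
V_k(t,x)=\big\langle(T-t)^k\,\mathbf 1(T>t)\big\rangle_x/k! .
$$

Then $V_k(0,x)$ is a polynomial in $x^2$ with leading term $(-1)^k\phi_kx^{2k}$. So $\det[V_{k-1}(0,x_j)]$ is a nonzero multiple of $\Delta(\mathbf x^2)$.

By the Markov property, the one-path semigroup killed at 1 maps $V_k(0,\cdot)$ to $V_k(t,\cdot)$. The Karlin–McGregor and Andréief formulas give

$$
\mathbf P(T_N>t\mid\text{start at }\mathbf x)=\frac{\det[V_{k-1}(t,x_j)]}{\det[V_{k-1}(0,x_j)]}.
$$

For $t>0$ we have a Fourier–Bessel series $V_k(t,x)=\sum_nc_{kn}e^{-a_nt}\phi(-a_nx^2)$ with polynomially bounded coefficients. Expanding $\phi$ gives $V_k(t,x)=\sum_m\phi_mx^{2m}\partial_t^mV_k(t,0)$. Letting $\mathbf x\to\mathbf 0$, we obtain

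$$
\mathbf P(T_N>t)=\det_{1\le j,k\le N}\big[(-\partial_t)^{j-1}V_{k-1}(t,0)\big]. \tag{20}
$$

Appendix B shows that this determinant is the probability that the smallest eigenvalue in (4) exceeds $t$. ∎

For $\nu=1/2$, the matrix in (4) is distributed as the Gram matrix of $N$ independent complex Brownian bridges. Its smallest eigenvalue thus has the law of the exit time of $C(t)$ from the unit ball of the operator norm.

## V. DEPENDENCE ON $N$

The last passage representation gives inequalities that are not visible in the series (7). Put $\chi_N=2^{11/6}N^{1/6}(H_N-\sqrt{2N})$.

**Proposition 9.** *The variable $(H^{\rm C}_{N+N'})^2$ stochastically dominates the sum of independent copies of $(H_N^{\rm C})^2$ and $(H^{\rm C}_{N'})^2$. In cases C and D, for all $N\ge1$, $x\ge1$ and $s\ge0$,*

$$
\mathbf P(H_N\ge\sqrt{2N}\,x)\le\exp\Big(-8N\int_1^x\sqrt{y^2-1}\,dy\Big),\qquad
\mathbf P(\chi_N\ge s)\le e^{-\frac23s^{3/2}}. \tag{21}
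$$

*Proof.* Take the staircase of size $N+N'$ in case C with $\boldsymbol\mu=\mathbf 0$. Its sites in rows $j$ and blocks $i\le j-N'$ form a staircase of size $N$. The passage time of this part is attained in one of the rectangles $\{j\ge N'+k,\ i\le k\}$, $1\le k\le N$. Choose the first such $k$.

Any chain in this rectangle can be continued by any chain in $\{k<i\le j\le N'+k\}$. The latter is a staircase of size $N'$, disjoint from the first part. Its passage time is therefore independent of the weights in the first part and has the law of $G_{N'}$. Theorem 5 gives the first assertion.

Deleting columns shows that $H_N^{\rm D}$ is stochastically smaller than $H_N^{\rm C}$. So it suffices to prove (21) in case C, with $x>1$. For $K=lN$, the first assertion gives

$$
\mathbf P(H_N\ge\sqrt{2N}\,x)^l\le\mathbf P(H_K\ge\sqrt{2K}\,x). \tag{22}
$$

We need only a rough bound on the right side. Divide $[0,1]$ into intervals of length $K^{-6}$. Except with probability $O(e^{-cK^2})$, none of the $K(2K+1)$ Brownian bridges in the class C matrix oscillates by more than $K^{-2}$ on any interval. The norm then oscillates by at most $3/K$ on each interval. The norm at time $t$ is distributed as $2\sqrt{t(1-t)}\,R$, where $R$ is the norm at time $1/2$. Hence, for $1<x'<x$ and large $K$, the right side of (22) is at most

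$$
(K^6+1)\,\mathbf P(R\ge\sqrt{2K}\,x')+O(e^{-cK^2}).
$$

At time $1/2$ the paths have joint density proportional to $\Delta(\mathbf y^2)^2\prod_jy_j^2e^{-2y_j^2}$ [4]. Their one-point density is twice the sum of squares of the first $K$ odd orthonormal functions for the weight $e^{-2y^2}$ on $\mathbb R$. This is at most twice the one-point density of the $2K\times2K$ GUE with that weight. Thus $\mathbf P(R\ge r)\le4K\,\mathbf P(\lambda^{\rm GUE}_{\max}\ge r)$.

The large deviation principle for the GUE [25, Sec. 2.6] states that

$$
\frac1K\log\mathbf P\big(\lambda_{\max}^{\rm GUE}\ge\sqrt{2K}\,x'\big)\to-8\int_1^{x'}\sqrt{y^2-1}\,dy .
$$

Take $l$-th roots in (22), let $l\to\infty$, and then let $x'\to x$. This proves the first bound. The second follows from $\sqrt{y^2-1}\ge\sqrt{2(y-1)}$. ∎

Liechty's theorem [8] states that, in both cases, $\chi_N$ converges in distribution to a variable $\chi$ with the Tracy–Widom distribution function $F_{\rm GOE}$. Since $\log\mathbf P(\chi\ge s)\sim-\frac23s^{3/2}$, the constant $2/3$ in (21) cannot be improved.

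**Corollary 10.** *In cases C and D, all moments of $\chi_N$ converge to those of $\chi$. For meanders,*

$$
\lim_{N\to\infty}\mathbf P\big(2^{2/3}N^{1/6}(M_N-2\sqrt N)\le s\big)=F_{\rm GOE}(s)^2 .
$$

*Proof.* The variable $H_N$ is a norm of a Gaussian process, so its distribution function is log-concave [26]. Since $F_{\rm GOE}(-1)<F_{\rm GOE}(0)$, there is $\rho<1$ such that $\mathbf P(\chi_N\le-s)\le\rho^s$ for all $s\ge1$ and all large $N$. Together with (21), this makes every power of $\chi_N$ uniformly integrable. The statement for meanders follows from (3) and Liechty's theorem. ∎

In particular ${\rm var}(H_N)\sim2^{-11/3}{\rm var}(\chi)N^{-1/3}$. The exponent $-0.23$ fitted in [4] is therefore a finite-size effect.

## VI. CONCLUDING REMARKS

We have represented the maxima of noncolliding bridges and meanders, and the passage times of noncolliding Bessel processes, by independent variables at every finite $N$. For bridges, the duality suggested in [4] takes a concrete form. The squared height becomes the time of a growth model, and the summation variable of the theta function labels the columns of its environment.

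Several questions remain. Our proofs compare distribution functions, and we do not know how to construct the weights from the paths. The partial fraction identity (15) is special to the walls treated here, and we have no analogue of Theorem 5 for Bessel bridges of dimensions other than 1 and 3. The matrix model in (18) consists of $N$ overlapping Wishart matrices, and it would be interesting to know whether a single invariant ensemble has the same largest eigenvalue. Finally, our results concern only the outermost path.

## APPENDIX A: PROOF OF PROPOSITION 3

**1. Interlacing arrays.** Start from the empty rectangle $R_0$, which has all $N$ rows and no columns. Add the columns $1,\dots,m_1$ one at a time and delete row 1. Then add the columns up to $m_2$ and delete row 2, and so on. Let $R_d$ be the rectangle after $d$ steps. Row $k$ is deleted at step $d_k=m_k+k$, and $R_{d_k-1}$ is the rectangle of $X^{[k]}$. Put $\theta_d=a_c$ if step $d$ adds column $c$, and $\theta_{d_k}=b_k$.

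Let $\mathcal K$ be the cone of arrays $(x_j^d)$, with $1\le j\le N$ and $0\le d<d_j$, such that $x_j^d=0$ for $d<j$ and

$$
x_j^{d-1}\le x_j^d\le x_{j-1}^{d-1}.
$$

Each inequality is imposed when both of its members are defined. The dimension of $\mathcal K$ is $\sum_jm_j$. Let $s_d$ be the sum of the entries at level $d$, with $s_{d_N}=0$. We shall meet twice the density

$$
Z\exp\Big\{-\sum_{d=1}^{d_N}\theta_d(s_d-s_{d-1})\Big\}\quad\text{on }\mathcal K,\qquad Z=\prod_j\prod_{c\le m_j}(a_c-b_j). \tag{A1}
$$

Each step adds a whole column of the staircase or removes a whole row. Hence, whenever $s_d$ equals the total weight in $R_d$ for all $d$,

$$
\sum_d\theta_d(s_d-s_{d-1})=\sum_{j,c}(a_c-b_j)w_{jc}. \tag{A2}
$$

**2. Last passage times.** The Robinson–Schensted–Knuth correspondence for fillings of a Young diagram [27, Sec. 4.1] is a bijection from nonnegative integer weights onto the integer points of $\mathcal K$. Under it, $s_d$ is the total weight in $R_d$, and the largest entry at level $d$ is the last passage time in $R_d$.

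Apply it to the geometric variables $\lfloor w_{jc}/\delta\rfloor$, multiply the resulting array by $\delta$, and let $\delta\to0$. The entries are bounded by $\sum w_{jc}$, so no mass is lost. By (A2), the array converges in distribution to one with density (A1). Every chain lies in one of the rectangles. Hence $\mathbf P(G\le u)$ is the mass that (A1) gives to the arrays with all entries at most $u$.

**3. Matrices.** Let $W_d=X_{R_d}X_{R_d}^\dagger$. When $R_d$ has the rows $k,\dots,N$, call its eigenvalues $x_k^d\ge\dots\ge x_N^d$. We claim that this array also has the density (A1).

First let all $a_c=1$ and $b_j=0$. A unitary transformation of the rows still present preserves the law of the entries used so far, and also all earlier spectra. So, given the spectra up to level $d$, the matrix $W_d$ is unitarily invariant. The spectra therefore form a Markov chain.

Put $\Pi(x)=\prod_{j<l,\ x_j>0}(x_j-x_l)$. The transition density at step $d$ is

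$$
{\rm const}\times\frac{\Pi(x^d)}{\Pi(x^{d-1})}\,e^{-\theta_d(s_d-s_{d-1})}
$$

on the interlacing set. For the addition of a Gaussian column, where $\theta_d=1$, this is the rank-one formula of [28]; see also [20]. For the deletion of a row, where $\theta_d=0$, it is the formula for a principal minor [29]. In that case $W_{d-1}$ has full rank, because $m_1\ge N$. The factors $\Pi$ telescope, which proves the claim for these parameters.

For general parameters we change the measure, as in [20]. Since $s_d={\rm tr}\,W_d$, Eq. (A2) shows that the Radon–Nikodym derivative of the two Gaussian laws is a function of the array. The new density is proportional to (A1), and the constant is $Z$ by Step 2. The largest entry of the array is $\Lambda$. Hence $\mathbf P(\Lambda\le u)=\mathbf P(G\le u)$.

**4. Integration.** Set $x_j^{d_j}=u$. The density (A1) becomes

$$
Z\,e^{u\sum_jb_j}\prod_{j=1}^N\prod_{d=j}^{d_j}e^{-\theta_d(x_j^d-x_j^{d-1})}.
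$$

Regard the $j$-th sequence as an up/right path from $(j,0)$ to $(d_j,u)$, which climbs from $x_j^{d-1}$ to $x_j^d$ on the vertical line $d$. Up to a null set, the arrays bounded by $u$ are exactly the families of disjoint paths.

The starting points are ordered along the bottom of the strip, and the end points along its top. So disjoint paths can connect them in only one way. Apply the Lindström–Gessel–Viennot lemma [30] on a vertical mesh and pass to the limit of Riemann sums. This gives

$$
\mathbf P(G\le u)=Z\,e^{u\sum_jb_j}\det_{1\le j,k\le N}[f_{j,d_k}(u)],
$$

where $f_{j,d}$ is the convolution of $e^{-\theta_jx},\dots,e^{-\theta_dx}$ on $[0,\infty)$.

For $u>0$ and $j\le N<d_k$ we have $f_{j,d_k}=\prod_{d<j}(\partial_u+\theta_d)f_{1,d_k}$. Row operations therefore turn the determinant into the Wronskian of the $f_{1,d_k}$. Finally, (12) gives $g_k=\prod_{c\le m_k}(a_c-b_k)\,f_{1,d_k}$, and these constants multiply to $Z$. This proves (16). ∎

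## APPENDIX B: THE SMALLEST EIGENVALUE

Truncate the sum in (4) at $n=L>N$. Let $\rho_L$ be the density of $\tau_L=\sum_{n\le L}e_n/a_n$. The spectrum $\mathbf y$ of the truncated matrix is level $L$ of the array (A1), with all $m_j=L$ and $b_j=0$.

Integration over the later levels gives the volume of a Gelfand–Tsetlin polytope, which is proportional to $|\Delta(\mathbf y)|$. Integration over the earlier levels, as in Step 4 with end points $(L,y_k)$, gives $\det[f_{j,L}(y_k)]$. So the eigenvalue density is proportional to $\Delta(\mathbf y)\det[\rho_L^{(j-1)}(y_k)]$, in agreement with the general theory of such sums [31].

Since $\Delta$ is translation invariant, Andréief's formula gives

$$
\mathbf P(\lambda_{\min}>t)={\rm const}\times\det\left[(-\partial_t)^{j-1}\int_0^\infty\frac{y^{k-1}}{(k-1)!}\,\rho_L(y+t)\,dy\right].
$$

For $j\le k$ the entry is $\langle(\tau_L-t)^{k-j}\mathbf 1(\tau_L>t)\rangle/(k-j)!$. For $j>k$ it is $(-\partial_t)^{j-k-1}\rho_L(t)$. Since $\rho_L(t)=O(t^{L-1})$, the matrix at $t=0$ is triangular with unit diagonal. So the constant is 1.

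Let $L\to\infty$. The entries of the first kind converge by monotone convergence. Those of the second kind converge by Laplace inversion, as in the proof of Theorem 4. The smallest eigenvalue increases to that of the full sum, and the limiting determinant is (20). ∎

## REFERENCES

[1] K. L. Chung, Ark. Mat. **14**, 155 (1976).

[2] G. S. Watson, Biometrika **48**, 109 (1961).

[3] P. Biane, J. Pitman, and M. Yor, Bull. Amer. Math. Soc. **38**, 435 (2001).

[4] N. Kobayashi, M. Izumi, and M. Katori, Phys. Rev. E **78**, 051102 (2008); arXiv:0808.3635.

[5] G. Schehr, S. N. Majumdar, A. Comtet, and J. Randon-Furling, Phys. Rev. Lett. **101**, 150601 (2008).

[6] T. Feierl, J. Phys. A **45**, 095003 (2012).

[7] P. J. Forrester, S. N. Majumdar, and G. Schehr, Nucl. Phys. B **844**, 500 (2011).

[8] K. Liechty, J. Stat. Phys. **147**, 582 (2012).

[9] G. B. Nguyen and D. Remenik, Ann. Inst. H. Poincaré Probab. Statist. **53**, 2005 (2017).

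[10] W. FitzGerald and J. Warren, Probab. Theory Relat. Fields **178**, 121 (2020).

[11] G. B. Nguyen and D. Remenik, Electron. J. Probab. **22**, no. 102 (2017); arXiv:1611.10294.

[12] N. O'Connell, SIGMA **22**, 069 (2026); arXiv:2601.06893.

[13] D. P. Kennedy, J. Appl. Probab. **13**, 371 (1976).

[14] M. Izumi and M. Katori, arXiv:1006.5779.

[15] S. Karlin and J. McGregor, Pacific J. Math. **9**, 1141 (1959).

[16] M. Katori and H. Tanemura, J. Math. Phys. **45**, 3058 (2004).

[17] W. Arveson, J. Funct. Anal. **20**, 208 (1975); S. Parrott, *ibid.* **30**, 311 (1978).

[18] G. M. Schütz, J. Stat. Phys. **88**, 427 (1997).

[19] K. Johansson, Commun. Math. Phys. **209**, 437 (2000).

[20] A. B. Dieker and J. Warren, ALEA **6**, 369 (2009).

[21] P. Bougerol and M. Defosseux, arXiv:1808.09182.

[22] N. G. de Bruijn, J. Indian Math. Soc. **19**, 133 (1955).

[23] W. König and N. O'Connell, Electron. Commun. Probab. **6**, 107 (2001).

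[24] J. Kent, Ann. Probab. **6**, 760 (1978).

[25] G. W. Anderson, A. Guionnet, and O. Zeitouni, *An Introduction to Random Matrices* (Cambridge University Press, 2010).

[26] C. Borell, Ark. Mat. **12**, 239 (1974).

[27] C. Krattenthaler, Adv. Appl. Math. **37**, 404 (2006).

[28] P. J. Forrester and E. M. Rains, Probab. Theory Relat. Fields **131**, 1 (2005).

[29] Yu. Baryshnikov, Probab. Theory Relat. Fields **119**, 256 (2001).

[30] B. Lindström, Bull. London Math. Soc. **5**, 85 (1973); I. Gessel and G. Viennot, Adv. Math. **58**, 300 (1985).

[31] A. B. J. Kuijlaars and P. Román, Int. Math. Res. Not. **2019**, 1005 (2019).
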